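# How Many Contexts Make the Optimal Large Deviations Rate Attainable in Top-$m$ Selection?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zhang, Chen, Huang and Peng derived the optimal large deviations rate $z^*$ for selecting the top-$m$ of $k$ designs in each of $q$ contexts. This rate belongs to a static allocation computed from the unknown means. We ask how many contexts are needed before a policy that must learn the means can attain it. Consider normal replications with a common known variance, and instances in which no context needs more than twice the average budget. The answer is $\Theta(\sqrt k)$, for every $m$. For universal constants $c$ and $C$, the best guaranteed ratio of $z^*$ to a policy's rate is $1+\Theta(q^{-1}\log(k/q^2))$ when $q\le c\sqrt k$, and $1-\Theta(k^{-1/2})$ when $q\ge C\sqrt k$. In the second regime, one policy beats $z^*$ on every such instance. For the least favorable unequal variances, the threshold becomes $\Theta(k^{3/2})$.

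**Note to Practitioners.** Contexts of similar difficulty can help one another even when their means are unrelated. Together they reveal how much evidence the budget can buy and how small a performance gap can be. We quantify when this outweighs the cost of learning. The constants in our bounds are very conservative, so the results describe scaling and do not supply a tuned procedure.

## I. Introduction

In context-dependent ranking and selection (R&S), one simulation budget is used to find the best $m$ designs in every context. Zhang, Chen, Huang and Peng [1] measure failure by the worst-case probability of false selection, $\mathrm{PFS}_W$. They show that the best static allocation makes it decay at the rate $z^*=(\sum_\ell 1/z_\ell)^{-1}$, where $z_\ell$ is the optimal static rate of context $\ell$ alone. This allocation gives context $\ell$ the share $r^*_\ell=z^*/z_\ell$.

A policy whose sampling ratios converge to the optimal ones need not have rate $z^*$ [2], [3]. With one context and at least three designs, no policy attains the static rate for selecting the best design at every instance [4]. Adding contexts cannot help if one of them accounts for almost all of the difficulty. We therefore call an instance *balanced* if $\max_\ell r_\ell^*\le 2/q$, and ask:

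*How large must $q$ be for a single policy to attain $z^*$ on every balanced instance?*

Balance does not restrict the overall scale of the gaps, or which designs are best in any context. Our contributions are as follows.

- We construct a policy that pays a relative learning cost of order $q^{-1}\log(ek/d)$ and recovers a relative saving of order $d^{-1/2}$. Here $d$ is the number of designs carrying half of the difficulty of a typical context (Theorem 1).
- We show that every policy faces the same trade-off (Theorem 2). With a common variance, the cost and the saving cross at $q\asymp\sqrt k$, and we determine the order of the net loss or gain on both sides (Corollary 1).
- If variances within a context may differ by a factor $V$, the worst-case threshold is of order $\sqrt k\,(1+\min\{k,\log V\})$ (Corollary 2).

### A. Related Literature

The static benchmark originates with Glynn and Juneja [5]. For one context, Carpentier and Locatelli [6] showed that not knowing the difficulty costs a factor of order $\log k$. Degenne [7] established this loss against the static rate for normal replications. Our performance criterion is his difficulty ratio, restricted to balanced instances; see also [8].

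Several contexts sharing a budget form a multi-bandit problem. The algorithm of Gabillon et al. [9] takes the total difficulty as an input. Bubeck, Wang and Viswanathan [10] remove that input, with a guarantee that loses a constant factor and up to a further $\log(kq)$. The general reduction in [11] is also accurate up to logarithmic factors. Bounds of this precision cannot decide whether $z^*$ is attainable. To our knowledge, the $\sqrt k$ threshold and the orders on its two sides are new.

We use several existing ideas. Our screening routine is successive elimination [12] with the top-$m$ gaps of [10]. Accumulating plug-in optimal ratios comes from [13]. Sampling the context with the least evidence is the rule of [1], and also appears in [14]. That a lower bound on the gaps saves samples is classical in sequential selection [15]. One of the two families of alternatives in Theorem 2 is adapted from [6], [7].

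Section II formulates the problem. Section III presents and analyzes the policy. Section IV proves the converse and locates the threshold, and Section V concludes.

## II. Problem Formulation

Let $1\le m<k$. Replications of design $i$ in context $\ell$ are distributed as $N(y_{i\ell},\sigma_{i\ell}^2)$, and all replications are independent. The variances are known and positive, and $V\ge1$ bounds the ratio of any two within a context. Each context has a unique top-$m$ set $\mathcal F_\ell$. We drop $\ell$ when discussing one context.

Write $y_{(1)}\ge\dots\ge y_{(k)}$ for the ordered means. For $N\in[0,\infty)^k$, define
$$\Delta_i(y)=\max\{y_i-y_{(m+1)},\,y_{(m)}-y_i\},\qquad Q(N;y)=\min_{i\in\mathcal F,\,j\notin\mathcal F}\frac{(y_i-y_j)^2}{\sigma_i^2/N_i+\sigma_j^2/N_j}.$$
Here $\mathcal F$ is the top-$m$ set of the argument $y$, and $Q=0$ if some $N_i=0$. The function $Q(\cdot\,;y)$ is concave and homogeneous of degree one, hence superadditive.

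The *difficulty* of a context is $h=1/\max_\alpha Q(\alpha;y)$, where $\alpha$ ranges over the probability simplex. Equivalently, $h$ is the least value of $\sum_iN_i$ subject to $Q(N;y)\ge1$. Put $G=\sum_i\sigma_i^2/\Delta_i^2$. For $i\in\mathcal F$ and $j\notin\mathcal F$ we have $y_i-y_j\ge\max\{\Delta_i,\Delta_j\}$. Moreover,
$$N_i\ge Q(N;y)\,\sigma_i^2/\Delta_i^2\quad\text{for all }i,\qquad G\le h\le2G.\tag{1}$$
The first inequality follows by pairing $i$ with the nearest design on the other side of the boundary, and it implies $G\le h$. Taking $N_i=2\sigma_i^2/\Delta_i^2$ gives $h\le 2G$.

Let $H=\sum_\ell h_\ell$. Since $z_\ell=1/(2h_\ell)$, the formulas of [1, Corollary 2] read $z^*=1/(2H)$ and $r_\ell^*=h_\ell/H$. An instance is therefore balanced when $h_\ell\le2H/q$ for all $\ell$.

For each budget $T$, a policy $\mathcal A$ sequentially takes at most $T$ replications and selects sets $\widehat{\mathcal F}_\ell$. It may be randomized and may depend on everything except the means. Define
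$$\mathrm{PFS}_W=\max_\ell\Pr\nolimits_y\{\widehat{\mathcal F}_\ell\ne\mathcal F_\ell\},\qquad z(\mathcal A,y)=\liminf_{T\to\infty}-\frac1T\log\mathrm{PFS}_W .$$
We study
$$\mathcal P=\inf_{\mathcal A}\ \sup_{y\text{ balanced}}\frac{z^*(y)}{z(\mathcal A,y)}.$$
If $\mathcal P>1$, every policy falls short of $z^*$ on some balanced instance. If $\mathcal P<1$, one policy exceeds $z^*$ on all of them.

## III. Dynamic Sampling Policy

All replications are stored. When a routine *reads* a replication, a simulation is run only if that replication is not already stored.

**Screen$(a)$.** This routine works in one context, and all designs start active. In round $n=1,2,\dots$, each active design sets $\hat y_i$ to the mean of its first $\lceil\sigma_i^2n\rceil$ replications. Inactive designs keep their estimates. Then every active design with $\Delta_i(\hat y)\ge8\sqrt{a/n}$ becomes inactive. When none is active, the routine returns the top-$m$ set of $\hat y$.

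The *length* of a screen is the number of distinct replications it reads. A screen with limit $b$ *overflows*, and stops, if its next read would make its length exceed $b$.

Let $v=\min\{k,\log V\}$, $C_1=3\cdot10^9$, $c_1=10^{-4}$, and
$$P_0=1+\max_{1\le d\le k}\left\{\frac{C_1}{q}\Big(v+\log\frac{ek}{d}\Big)-\frac{c_1}{\sqrt d}\right\}.\tag{2}$$
The policy uses
$$B=\frac{T-\sqrt T}{P_0},\quad \kappa=10^5,\quad b=\frac{576\kappa B}{q^2},\quad \gamma=\sqrt{\frac q{2B}},\quad f(x)=\frac{x}{(1+\gamma\sqrt x)^2}.$$
It plans $N_{i\ell}$ replications but requires only $f(N_{i\ell})$. We call it discounted tracking (DTmc). Below, $\bar Y_\ell$ is the vector of means of all stored replications in context $\ell$.

**Algorithm 1: DTmc**

1. **INITIALIZE.** Declare every context open. Set $N_\ell=0$ and $Z_\ell=0$, and choose $\widehat{\mathcal F}_\ell$ arbitrarily.
2. **CALIBRATE.** For $a=B^2,B^2/2,B^2/4,\dots$, start Screen$(a)$ with limit $b$ in every context. Repeatedly advance, by one read, the running screen whose context has the fewest stored replications. Once at least $q/10$ screens have overflowed, move to the next $a$. If all screens stop without this happening, set $\hat a=a$ and go to Step 3.
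3. **PREPARE.** Run Screen$(\hat a)$ with limit $32b$ in every context.
4. **TRACK.** While some context is open, choose an open $\ell$ with the smallest $Z_\ell$ and perform one tracking step:
   - (a) Add to $N_\ell$ a maximizer of $Q(\cdot\,;\bar Y_\ell)$ over the simplex.
   - (b) Simulate until each design $i$ has at least $f(N_{i\ell})$ stored replications.
   - (c) Set $Z_\ell=Q(N_\ell;\bar Y_\ell)$. If this exceeds all earlier values of $Z_\ell$, set $\widehat{\mathcal F}_\ell$ to the top-$m$ set of $\bar Y_\ell$.
   - (d) If $\ell$ has now had at least $20B/q$ steps, run Screen$(q\hat a/\kappa)$ in it with no limit. Set $\widehat{\mathcal F}_\ell$ to the result and close $\ell$.
5. **OUTPUT** the current sets when all contexts are closed, or as soon as a $(T+1)$th simulation is requested.

**Theorem 1.** *For every balanced instance, $z(\mathrm{DTmc},y)\ge z^*(y)/P_0$. In particular, $\mathcal P\le P_0$.*

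**Remark 1.** A false selection requires the noise to overcome a true gap as well as to produce the observed evidence. Balance bounds this gap from below in terms of $H/q$, and the discount $f$ spends the resulting margin. Calibration estimates $H$ within a constant factor, which keeps Step 4(d) cheap.

For the proof, fix a balanced instance and take $T$ large. Terms written $O(1)$ are bounded uniformly in $T$ and in the sample path. Put $L=B/H$ and $a_0=\kappa L/q$. Balance gives
$$h_\ell L\le 2B/q=\gamma^{-2}.\tag{3}$$
Let $\bar Y_{i\ell}(n)$ be the mean of the first $n$ replications. Define
$$\nu_\ell^2=\sum_{i=1}^k\max_{n\le T^3}\frac{n(\bar Y_{i\ell}(n)-y_{i\ell})^2}{\sigma_{i\ell}^2},\qquad \Omega=\Big\{\sum_\ell\nu_\ell^2\le L\Big\}.$$
A union bound over the $kq$ sample sizes gives
$$\Pr(\Omega^c)\le T^{3kq}\Pr\{\chi^2_{kq}>L\}=\exp\{-Tz^*/P_0+o(T)\}.\tag{4}$$
It remains to show that every selection is correct on $\Omega$. We assume $\Omega$ for the rest of this section. All sample sizes that arise below are $O(T^2)$, so they are covered by $\nu_\ell$.

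Call a context *quiet* if $\nu_\ell^2\le a_0$, and *hard* if $h_\ell\ge H/(2q)$. Fewer than $q/\kappa$ contexts are not quiet. If a fraction $x$ of the contexts is hard, balance gives $1\le2x+(1-x)/2$, so $x\ge1/3$. Hence at least $q/5$ contexts are both quiet and hard.

Within each context, label the designs so that $\Delta_1\le\dots\le\Delta_k$. Let $d_\ell$ be the least index with $\sum_{i\le d_\ell}\sigma_i^2/\Delta_i^2\ge G/2$.

**Lemma 1.** *Suppose $\min\{a_0,L\}\le a\le B^2$ and $\nu^2\le a$. Without a limit, Screen$(a)$ returns $\mathcal F$ and has length between $18ah$ and $144ah$. It deactivates design $i$ in a round $n_i$ satisfying $36a\le n_i\Delta_i^2\le144a$.*

*Proof.* Consider round $n$ and put $\varepsilon=\sqrt{a/n}$. Active designs have estimation error at most $\varepsilon$. Assume inductively that each inactive design $j$ has error at most $\Delta_j/6$. Let $\eta=\max\{\varepsilon,\Delta_1/6\}$, and note that $\Delta_1=y_{(m)}-y_{(m+1)}$.

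Every design in $\mathcal F$ then has $\hat y_j\ge y_{(m)}-\eta$, and every other design has $\hat y_j\le y_{(m+1)}+\eta$. The two boundary designs have error at most $\eta$. Thus $\hat y_{(m)}$ and $\hat y_{(m+1)}$ are within $\eta$ of their true values. For an active design $i$,
$$|\Delta_i(\hat y)-\Delta_i|\le\varepsilon+\max\{\varepsilon,\Delta_i/6\}.$$
If $\Delta_i<6\varepsilon$, the design stays active. This continues the induction and gives $n_i\ge36a/\Delta_i^2$. If $\Delta_i\ge11\varepsilon$, it becomes inactive, so $n_i\le\lceil121a/\Delta_i^2\rceil$.

Since $a\to\infty$ with $T$, replacing 121 by 144 absorbs all rounding. The length lies between $36aG$ and $144aG$, and (1) gives the stated range. The final errors are at most $\Delta_i/6$, so the returned set is $\mathcal F$. ∎

**Lemma 2.** *Calibration ends with $a_0<\hat a\le64a_0$, and every quiet context completes its screen in Step 3. There is a $d\in\{1,\dots,k\}$ such that at least $q/10$ quiet hard contexts have $d_\ell\le d$, and Steps 2–3 use at most*
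$$46\,qb\,\big(v+\log(ek/d)\big)+O(1)$$
*replications.*

*Proof.* Note that $b=576a_0H/q$. At a level $a\in(a_0,2a_0]$, Lemma 1 shows that no quiet context overflows. Calibration therefore ends at that level or earlier. At a level $a>64a_0$, the full screen of every quiet hard context has length at least $9aH/q>b$, so calibration continues. This proves the bounds on $\hat a$. In Step 3, a quiet context needs at most $144\cdot64a_0\cdot2H/q=32b$ reads.

We next bound the number of replications stored in a quiet context over *all* calibration levels. Define
$$W_i=\sum_j\sigma_j^2\min\{1,\Delta_i^2/\Delta_j^2\}.$$
Suppose a calibration screen reads design $i$ in round $n$. By Lemma 1, every design $j$ has already completed at least
$$\min\{n-1,n_j\}\ge\tfrac14(n-1)\min\{1,\Delta_i^2/\Delta_j^2\}$$
rounds. Hence $(n-1)W_i\le4b$. This bound does not depend on the level, so calibration stores at most $4b\sum_i\sigma_i^2/W_i+O(1)$ replications in this context.

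For $i\le d_\ell$ we have $W_i\ge\Delta_i^2\sum_{j\ge i}\sigma_j^2/\Delta_j^2\ge\Delta_i^2G/2$. These indices contribute at most 2 to $\sum_i\sigma_i^2/W_i$. For $i>d_\ell$ we use $W_i\ge\sum_{j\le i}\sigma_j^2$. These indices contribute at most
$$\min\Big\{k,\ \log\frac{\sum_{j\le k}\sigma_j^2}{\sum_{j\le d_\ell}\sigma_j^2}\Big\}\le v+\log\frac k{d_\ell}.$$

Let $d$ be an integer median of the $d_\ell$ over the quiet hard contexts. At least $q/10$ of them have $d_\ell\le d$, and at least $q/10$ have $d_\ell\ge d$. Each context in the second group stores at most
$$U=4b\big(2+v+\log(k/d)\big)+O(1)$$
replications during calibration.

While a level $a>64a_0$ is in progress, some screen in the second group is still running. Indeed, none can finish normally, and fewer than $q/10$ have overflowed. The rule of advancing the context with the fewest stored replications therefore keeps *every* context at or below $U+1$ during these levels.

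At most six more levels follow, each adding at most $b$ replications per context. Step 3 adds at most $32b$. The total is at most $q(U+1+38b)$, which gives the bound. ∎

**Lemma 3.** *After Step 4(b) in any context, for $i\in\mathcal F$ and $j\notin\mathcal F$,*
$$\big|(\bar Y_i-\bar Y_j)-(y_i-y_j)\big|\le\nu\sqrt{\frac{\sigma_i^2}{N_i}+\frac{\sigma_j^2}{N_j}}+\frac{\nu}{\sqrt L}(y_i-y_j).\tag{5}$$
*If the top-$m$ set of $\bar Y$ is not $\mathcal F$, then $Q(N;\bar Y)\le\nu^2$.*

*Proof.* Since $f(x)^{-1/2}=x^{-1/2}+\gamma$, the Cauchy–Schwarz inequality bounds the left side of (5) by
$$\nu\sqrt{\sigma_i^2/N_i+\sigma_j^2/N_j}+\gamma\nu\sqrt{\sigma_i^2+\sigma_j^2}.$$
Also $(\sigma_i^2+\sigma_j^2)/(y_i-y_j)^2\le G\le h$, so (3) gives (5).

If the empirical top-$m$ set is wrong, it omits some $i\in\mathcal F$ and contains some $j\notin\mathcal F$. Because $\nu\le\sqrt L$, (5) gives $0\le\bar Y_j-\bar Y_i\le\nu\sqrt{\sigma_i^2/N_i+\sigma_j^2/N_j}$. This pair appears in the minimum defining $Q(N;\bar Y)$. ∎

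**Lemma 4.** *Let $s>0$ satisfy $L/2\le s^2\le L$. Suppose every tracking step in a quiet context $\ell$ begins with $Z_\ell\le s^2$. Then the screen in Step 4(d) is never run there, and tracking adds at most*
$$h_\ell s^2+127h_\ell\nu_\ell s-\mathbf 1\{\ell\text{ is hard}\}\frac{B}{1000\,q\sqrt{d_\ell}}+O(1)$$
*replications to that context.*

*Proof.* Let $t$ be its number of steps. At the start of step $r$, put $S_r=\sqrt{Q(N;y)}$. Let $\varepsilon_r$ be the largest relative error at that time among the differences $\bar Y_i-\bar Y_j$ with $i\in\mathcal F$, $j\notin\mathcal F$.

By Lemmas 1 and 2, design $i$ has at least $36\hat a\sigma_i^2/\Delta_i^2$ stored replications. Its error is thus at most $\Delta_i/6$, and $\varepsilon_r\le1/3$. The empirical top-$m$ set is therefore correct, and
$$(1-\varepsilon_r)^2Q(\cdot\,;y)\le Q(\cdot\,;\bar Y)\le(1+\varepsilon_r)^2Q(\cdot\,;y).$$
By superadditivity and the choice in Step 4(a),
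$$h(S_{r+1}^2-S_r^2)\ge\Big(\frac{1-\varepsilon_r}{1+\varepsilon_r}\Big)^2\ge\max\{\tfrac14,\,1-4\varepsilon_r\}.\tag{6}$$
In particular, $S_r^2\ge(r-1)/(4h)$. The hypothesis gives $(1-\varepsilon_r)S_r\le s$, so $S_r\le3s/2$ for $r\le t$. Hence $t-1\le9hs^2\le18B/q$, which rules out the screen in Step 4(d).

For $2\le r\le t$, (5) gives
$$\varepsilon_r\le\frac\nu{S_r}+\frac\nu{\sqrt L}\le\frac{5\nu}{2S_r}\le5\nu\sqrt{\frac h{r-1}}.$$
If $t\ge2$, it follows that $S_t-s\le5\nu/2$, and so $S_t^2\le s^2+7\nu s$. Summing (6) over $r<t$ gives
$$t-1\le hS_t^2+\tfrac43+40\nu\sqrt{h(t-1)}\le hs^2+127h\nu s+\tfrac43.$$
Thus in all cases $t\le u:=hs^2+127h\nu s+3$.

It remains to account for the discount. Let $N$ be the final planned vector, and let $\alpha^*$ maximize $Q(\cdot\,;y)$ over the simplex. Put $N'=N+(u-t)\alpha^*$. By (6) and superadditivity, $Q(N';y)\ge u/(4h)\ge L/8$. By (1),
$$N_i'\ge M_i:=L\sigma_i^2/(8\Delta_i^2).$$
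Both $f(x)$ and $x-f(x)$ are increasing. Moreover, $x-f(x)\ge\gamma x^{3/2}$ when $\gamma^2x\le1/8$, and (3) gives $\gamma^2M_i\le1/8$. Therefore
$$\sum_if(N_i)\le\sum_if(N_i')\le u-\gamma\sum_iM_i^{3/2}.$$
In a hard context, $\sum_{i\le d_\ell}M_i\ge LG/16\ge Lh/32\ge B/(64q)$. Convexity then gives
$$\gamma\sum_iM_i^{3/2}\ge\frac{\gamma}{\sqrt{d_\ell}}\Big(\frac B{64q}\Big)^{3/2}\ge\frac B{1000\,q\sqrt{d_\ell}}.$$
Rounding adds at most $k$ replications. ∎

*Proof of Theorem 1.* Suppose that, on $\Omega$, the output is wrong in a context $\ell_0$. A screen in Step 4(d) has its level in $(L,64L]$. By Lemma 1 and (3), it is correct in any context and has length at most $18432B/q$. So $\ell_0$ is still open, and the policy must have requested more than $T$ replications. We count these requests, letting the interrupted operation finish.

The selection in $\ell_0$ was made when $Z_{\ell_0}$ took its largest value. By Lemma 3, that value is at most $\nu_{\ell_0}^2$. This also holds if the initial selection was never changed. Put
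$$X^2=\sum_{\ell\ne\ell_0}\nu_\ell^2,\qquad s^2=L-X^2/2.$$
Then $L/2\le s^2\le L$ and $\nu_{\ell_0}^2\le s^2$. Since the policy chooses the smallest $Z_\ell$, every tracking step began with $Z_\ell\le s^2$.

Apply Lemma 4 to the quiet contexts other than $\ell_0$. Balance gives $\sum_\ell h_\ell^2\le2H^2/q$, so
$$127s\sum_{\ell\ne\ell_0}h_\ell\nu_\ell\le127\sqrt{2B/q}\,\sqrt{HX^2}\le\frac{HX^2}4+\frac{32258B}q.$$
With $d$ from Lemma 2, at least $q/10-1$ of these contexts each save $B/(1000q\sqrt d)$ or more. Their total cost in Step 4 is therefore at most
$$B-\frac{HX^2}{4}+\frac{32259B}q-\frac{c_1B}{\sqrt d}+O(1).$$

Any other context costs at most $20B/q+18432B/q+O(1)$ in Step 4. There are at most $1+X^2/a_0$ such contexts. Since $a_0=10^5B/(qH)$, together they cost at most
$$\frac{2\cdot10^4B}{q}+\frac{HX^2}5+O(1).$$

Add these two bounds to the bound of Lemma 2. The coefficient of $HX^2$ is negative, so the total number of requests is at most
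$$B\Big[1+\frac{C_1}q\Big(v+\log\frac{ek}d\Big)-\frac{c_1}{\sqrt d}\Big]+O(1)\le P_0B+O(1)=T-\sqrt T+O(1).$$
This is less than $T$ for large $T$, a contradiction. All selections are correct on $\Omega$, and (4) completes the proof. ∎

## IV. Asymptotic Optimality

We now show that no policy avoids the trade-off in (2). Let $p=\max\{m,k-m\}$, so that $p\ge k/2$.

**Theorem 2.** *Label the designs $0,\dots,k-1$, and let $1\le d\le p$ be an integer. Suppose all contexts have the same variances $\sigma_0^2,\dots,\sigma_{k-1}^2$, with $\sigma_0=\dots=\sigma_d=1$. Then*
$$\mathcal P\ge1-\frac1q-\frac6{\sqrt d}+\frac1{8q}\sum_{i=d+1}^p\frac{\sigma_i^2}{\sigma_0^2+\dots+\sigma_i^2}.\tag{7}$$

*Proof.* Negating the means exchanges $m$ and $k-m$, so assume $p=k-m$. Take any policy and any finite $P>0$ such that $z(\mathcal A,y)\ge z^*(y)/P$ on all balanced instances.

For large $M$, let $\lambda$ be the instance in which every context has means
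$$\lambda_0=0,\qquad \lambda_i=-1\ \ (1\le i\le d),\qquad \lambda_i=-M^i\ \ (d<i\le p),\qquad \lambda_i=M^{p+1}\ \ (i>p).$$
It is balanced, and its top-$m$ set is $\{0,p+1,\dots,k-1\}$. Let $h_\lambda$ be the difficulty of each context. The comparisons among designs $0,\dots,d$ require a total allocation of
$$\min_{0<x<1}\Big\{\frac1x+\frac d{1-x}\Big\}=(1+\sqrt d)^2.$$
Any fixed positive allocation suffices for the other designs once $M$ is large. Thus $h_\lambda\ge(1+\sqrt d)^2$, and $h_\lambda\to(1+\sqrt d)^2$ as $M\to\infty$.

Fix $M$, and let $n_{i\ell}$ be the number of replications the policy takes from design $i$ in context $\ell$. Choose a sequence of budgets along which $\mathbb E_\lambda[n_{i\ell}]/T\to w_{i\ell}$. Then $\sum_{i,\ell}w_{i\ell}\le1$. For any instance $\mu$ and any event $A$ determined by the run, the change-of-measure inequality [16, Lemma 1] gives
$$\sum_{i,\ell}\mathbb E_\lambda[n_{i\ell}]\frac{(\lambda_i-\mu_{i\ell})^2}{2\sigma_i^2}\ge\Pr\nolimits_\lambda(A)\log\frac1{\Pr_\mu(A)}-\log2.$$
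Suppose $\mu$ is balanced and has a different top-$m$ set in some context. Let $A$ be the event that the policy selects the top-$m$ set of $\lambda$ there. Then $\Pr_\lambda(A)\to1$, while $A$ is a false selection under $\mu$. Hence
$$\sum_{i,\ell}w_{i\ell}\frac{(\lambda_i-\mu_{i\ell})^2}{\sigma_i^2}\ge\frac1{P\,H(\mu)}.\tag{8}$$
We apply (8) to two families of alternatives.

*A near tie in one context.* Fix $\ell$, and let $j$ minimize $w_{j\ell}$ over $1\le j\le d$. In this context only, raise the mean of design $j$ to $\varepsilon=2/\sqrt d$.

To bound the new difficulty, allocate $d/2$ to each of designs $0$ and $j$, and allocate 1 to each remaining design in $\{1,\dots,d\}$. Split one further unit among any other designs. For large $M$ this gives $Q\ge1$, so the new difficulty is at most $2d\le2h_\lambda$.

The new instance is balanced. If the difficulty increased, then $H(\mu)\ge qh_\lambda$ and every difficulty is at most $2h_\lambda$. If it decreased and $q\ge2$, then $H(\mu)\ge qh_\lambda/2$ and every difficulty is at most $h_\lambda$. For $q=1$, all instances are balanced.

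Since $H(\mu)\le(q+1)h_\lambda$, (8) yields
$$\sum_{i=1}^dw_{i\ell}\ge\frac d{P(q+1)h_\lambda(1+\varepsilon)^2}.\tag{9}$$

*A distant design moved in every context.* Fix $d<i\le p$, and change the mean of design $i$ from $-M^i$ to $M^i$ in all contexts. This instance is balanced. Designs $0,\dots,i$ have gaps at least $M^i$, and all others have gaps at least $M^{i+1}$. By (1), as $M\to\infty$,
$$H(\mu)\le2qM^{-2i}\big(\sigma_0^2+\dots+\sigma_i^2+o(1)\big).$$
Thus (8) yields
$$\sum_\ell w_{i\ell}\ge\frac{\sigma_i^2}{8Pq\,\big(\sigma_0^2+\dots+\sigma_i^2+o(1)\big)}.\tag{10}$$

Sum (9) over $\ell$ and (10) over $i$. Their left sides involve disjoint design-context pairs, so they total at most 1. Letting $M\to\infty$ gives
$$P\ge\Big(1+\frac1q\Big)^{-1}\Big(1+\frac2{\sqrt d}\Big)^{-2}\Big(1+\frac1{\sqrt d}\Big)^{-2}+\frac1{8q}\sum_{i=d+1}^p\frac{\sigma_i^2}{\sigma_0^2+\dots+\sigma_i^2}.$$
The first term is at least $1-1/q-6/\sqrt d$, which proves (7). ∎

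Combining the two theorems answers the question posed in Section I.

**Corollary 1.** *There are universal constants $c,C>0$ such that, for all $1\le m<k$, the following hold when the designs within each context have a common variance.*

*(i) If $q\le c\sqrt k$, then*
$$1+c\,\frac{\log(k/q^2)}q\le\mathcal P\le1+C\,\frac{\log(k/q^2)}q.$$

*(ii) If $q\ge C\sqrt k$, then*
$$1-\frac{10}{\sqrt k}\le\mathcal P\le1-\frac c{\sqrt k}.$$

*DTmc achieves both upper bounds.*

**Corollary 2.** *There are universal constants $c,C>0$ such that the following hold, with $v=\min\{k,\log V\}$. If $q\ge C(1+v)\sqrt k$, then $\mathcal P\le1-c/\sqrt k$ for all variances with ratio at most $V$. If $q\le c(1+v)\sqrt k$, then $\mathcal P>1$ for some such variances.*

**Remark 2.** Both corollaries are proved in the appendix. Approaching $z^*$ takes far fewer contexts than attaining it. With a common variance and $k\to\infty$, (2) and (7) give $\mathcal P\to1$ whenever $q/\log k\to\infty$, and Corollary 1(i) shows that this condition is necessary. Yet $\mathcal P$ stays above 1 until $q$ is of order $\sqrt k$.

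**Remark 3.** The inequality $\mathcal P<1$ is consistent with [1], where $z^*$ is optimized over static allocations. It is also consistent with the lower bounds of [7], which concern unrestricted sets of instances.

## V. Conclusion

For balanced contexts with a common variance, the static optimal rate becomes attainable when the number of contexts reaches the order of $\sqrt k$. Below this threshold, the unavoidable relative loss is of order $q^{-1}\log(k/q^2)$. Above it, the best uniform relative gain is of order $k^{-1/2}$. Unequal variances can move the threshold up to order $k^{3/2}$, and no further.

We have not determined the constant in the threshold, and Theorem 1 makes no claim about unbalanced instances. Sharp constants, a practically tuned policy, and unknown variances are left for future work.

## Appendix I: Proof of Corollary 1

Rescaling each context leaves its difficulty unchanged, so assume unit variances and $v=0$.

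(i) For $c\le1/2$ we may take $d=q^2\le p$ in (7). The sum there is at least $\log\frac{p+2}{q^2+2}\ge\log\frac k{6q^2}$. Therefore
$$\mathcal P\ge1+\frac{\log(k/q^2)-58}{8q},$$
which gives the lower bound when $c$ is small enough.

For the upper bound, put $x=q/\sqrt d$. The expression maximized in (2) equals
$$q^{-1}\big[C_1\log(k/q^2)+C_1\log(ex^2)-c_1x\big].$$
The function $C_1\log(ex^2)-c_1x$ is bounded above on $x>0$, and $\log(k/q^2)\ge1$. The upper bound follows.

(ii) Taking $d=p$ in (7) gives $\mathcal P\ge1-10/\sqrt k$ when $q\ge\sqrt k$. For the upper bound, note that for any $v\ge0$ and $1\le d\le k$,
$$v+\log(ek/d)\le(v+2)\sqrt{k/d}.$$
Substituting into (2) shows that
$$q\ge\frac{2C_1}{c_1}(v+2)\sqrt k\quad\Longrightarrow\quad P_0\le1-\frac{c_1}{2\sqrt k}.\tag{11}$$
Taking $v=0$ completes the proof. ∎

## Appendix II: Proof of Corollary 2

The first assertion follows from (11) and Theorem 1. If $v<1024$, the second follows from Corollary 1(i), using equal variances and a smaller $c$.

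Suppose $v\ge1024$, so that $k\ge1024$. Take $d=\lfloor p/2\rfloor\ge k/8$. Set $\sigma_i^2=e^{(i-d)v/k}$ for $d<i\le p$, and $\sigma_i^2=1$ otherwise. The variance ratio is at most $e^v\le V$.

Write $D_i=\sigma_0^2+\dots+\sigma_i^2$. Since $v\le k$, we have $D_i\le4D_{i-1}$, and so
$$\frac{\sigma_i^2}{D_i}\ge\frac{\sigma_i^2}{4D_{i-1}}\ge\frac14\log\frac{D_i}{D_{i-1}}.$$
Since $p-d\ge k/4$, at least $k/8$ indices $i\le p$ satisfy $i-d\ge k/8$. Hence $D_p\ge(k/8)e^{v/8}$, while $D_d\le k$. The sum in (7) is therefore at least $v/32-1$, and
$$\mathcal P\ge1+\frac{v/256-2}q-\frac{17}{\sqrt k}\ge1+\frac v{512q}-\frac{17}{\sqrt k}.$$
This exceeds 1 whenever $q<v\sqrt k/8704$. ∎
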